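\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{How Many Samples Is a Group Symmetry Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for group-invariant divergence estimators suggest that a symmetry of order $k$ turns $n$ samples into $kn$. We compare the errors themselves, distribution by distribution, for the Wasserstein-1 metric and the Lipschitz-regularized $\alpha$-divergences. On every compact metric space and for every pair of distributions, $kn$ independent samples are at least as good as $n$ samples augmented $k$-fold. This inequality has leading constant one and a parametric remainder of optimal order. For free actions and equal distributions, the two errors are asymptotically equal whenever the rate is slower than parametric. For densities on $\R^d$, $d\ge2$, a finite group $\Sigma$ divides the Wasserstein error by exactly $|\Sigma|^{1/d}$ in the limit. This includes the plane, where simulations had suggested a larger gain. For a compact group whose orbits have codimension $d^*\ge3$, we show that $k$ random transformations per sample keep their full value when $k\ll n^{d/d^*-1}$ and lose it when $k\gg n^{d/d^*-1}$.
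\end{abstract}

\section{Introduction}

If two distributions are invariant under a group $\Sigma$, a variational divergence between them can be estimated with invariant test functions alone \cite{spgan}. Chen, Katsoulakis, Rey-Bellet and Zhu \cite{source} bounded the error of this estimator. For a finite group and dimension $d\ge2$, the leading term of their bound is the usual one with the sample size $n$ replaced by $|\Sigma|n$. This is commonly read as saying that each observation is worth $|\Sigma|$ observations.

That reading compares two worst-case upper bounds. It says little about a given pair of distributions, whose error may be far below both. The experiments in \cite{source} even point to larger gains. In one dimension the symmetry is worth $|\Sigma|^2$ observations. In the plane the measured gain exceeds the predicted $|\Sigma|^{1/2}$, and a sharper dependence on the group size is left there as a problem. We therefore ask:
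\begin{quote}
\emph{For the same pair of distributions, which is more accurate: the invariant estimator with $n$ samples, or the ordinary estimator with $|\Sigma|n$ samples?}
\end{quote}

On a general space even the order of the two errors is unknown, so we compare them without computing either. Theorem~\ref{thm:ceiling} shows that the independent samples are never worse, up to an explicit parametric term. It holds for every augmentation rule that preserves the distribution, and the underlying reason is that Lipschitz functions are closed under maxima and minima. Theorem~\ref{thm:exact} shows that a free action attains this limit when the two distributions are equal. Theorem~\ref{thm:euclid} identifies the gain in Euclidean space, including the plane. Theorem~\ref{thm:infinite} treats infinite groups, where the number of transformations may grow with $n$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. The results, with examples, are in Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

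\section{Related work}\label{sec:related}

\textbf{Divergence estimation under symmetry.} The bounds of \cite{source} were extended to Lie group actions on manifolds by Tahmasebi and Jegelka \cite{tj}, and to unbounded domains by Chen et al.\ \cite{heavy}. These are the closest results to ours. They are upper bounds over classes of distributions, and do not determine the ratio of the two errors for a given distribution.

\textbf{The value of augmentation.} Chen, Dobriban and Lee \cite{cdl} explain augmentation as variance reduction. Huang, Orbanz and Austern \cite{hoa} study its effect on the law of a statistic. Tahmasebi, Weber and Jegelka \cite{twj} use Fourier analysis to find when partial augmentation matches \emph{full augmentation} up to constants. Theorem~\ref{thm:infinite} exhibits a similar saturation, but it compares with \emph{independent data} and has constant one. Exchange rates between augmented and independent data have been measured experimentally \cite{geiping}.

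\textbf{Order methods.} Complementarity in the assignment problem goes back to Shapley \cite{shapley} and to the lattice theory of Topkis \cite{topkis}; see L\'eger and Sylvestre \cite{ls} for optimal transport. B{\l}aszczyszyn and Yogeshwaran \cite{by} developed the comparison of Poisson and clustered processes in the directionally convex order. Lemma~\ref{lem:cluster} combines these two ideas. The exchange in Lemma~\ref{lem:chain} is a form of translation submodularity \cite{murota}.

\textbf{Random matching.} We use the known orders of the matching cost \cite{akt,bl}, and the existence of its limit for the uniform law in dimension $d\ge3$ \cite{bb}. The dyadic subdivision in Section~\ref{sec:pf4} follows the subadditive method of \cite{bb}. Lemma~\ref{lem:iid} is an auxiliary statement about independent samples, of the type studied in \cite{dy,bb}. We prove it for completeness and claim no novelty for it. See \cite{hw} for recent work on boundary conditions and \cite{aggt} for exact planar asymptotics.

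\section{Background and motivation}\label{sec:background}

\subsection{Variational divergences}

Unless stated otherwise, $(\CX,\rho)$ is a compact metric space of diameter $\Delta>0$. Let $\Gamma=\Lip_L(\CX)$ be the set of $L$-Lipschitz functions. For finite measures $\mu,\nu$ and probability measures $P,Q$, put
\[
H(\gamma;\mu,\nu)=\int\gamma\,d\mu-\int\varphi(\gamma)\,d\nu,
\qquad D(P,Q)=\sup_{\gamma\in\Gamma}H(\gamma;P,Q).
\]
We consider two convex nondecreasing functions $\varphi$.

\textbf{(a) The Wasserstein-1 metric $W$.} Here $\varphi(t)=t$. We set $\gamma_0=0$.

\textbf{(b) The Lipschitz-regularized $\alpha$-divergence $D_\alpha$, $\alpha>1$} \cite{fgamma}. Here $\varphi$ is the Legendre transform of $(x^\alpha-1)/(\alpha(\alpha-1))$ on $[0,\infty)$:
\[
\varphi(t)=\frac1\alpha\big((\alpha-1)t_+\big)^{\frac{\alpha}{\alpha-1}}+\frac1{\alpha(\alpha-1)}.
\]
We set $\gamma_0=1/(\alpha-1)$, so that $\varphi''(\gamma_0)=1$.

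In both cases $\varphi(\gamma_0)=\gamma_0$ and $\varphi'(\gamma_0)=1$. If $\gamma$ lies entirely on one side of $\gamma_0$, shifting it until it touches $\gamma_0$ does not decrease $H(\gamma;P,Q)$. The supremum may therefore be restricted to the compact set
\[
\Gamma_0=\{\gamma\in\Gamma:\|\gamma-\gamma_0\|_\infty\le L\Delta\}.
\]
On the range of these functions, $\varphi$ has Lipschitz constant $\Lambda=\varphi'(\gamma_0+L\Delta)$.

\subsection{Group symmetry as augmentation}

\begin{definition}
A \emph{$k$-fold augmentation} of $P$ is a random vector $Z=(Z_1,\dots,Z_k)$ such that the \emph{block} $A=\frac1k\sum_j\delta_{Z_j}$ has mean $P$. It is \emph{separated} if, for some $\delta>0$, almost surely $\rho(Z_i,Z_j)\ge\delta$ for all $i\ne j$. The augmented empirical measure $\widetilde P_m$ is the average of $m$ independent blocks.
\end{definition}

The case $k=1$ gives the ordinary empirical measure $P_m$. Samples from $P$ and from $Q$ are always independent of each other.

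Suppose that a finite group $\Sigma$ acts by isometries and preserves $P$ and $Q$. Then $Z=(\sigma x)_{\sigma\in\Sigma}$, with $x\sim P$, is a $|\Sigma|$-fold augmentation. It is separated if the action on the support of $P$ is free. By \cite{spgan},
\[
D(\widetilde P_m,\widetilde Q_n)=\sup\{H(\gamma;P_m,Q_n):\gamma\in\Gamma\text{ is $\Sigma$-invariant}\},
\]
which is the invariant estimator of \cite{source}.

\subsection{Further notations}

The errors to be compared are
\[
R(m,n)=\E\big|D(P_m,Q_n)-D(P,Q)\big|,\qquad
\widetilde R(m,n)=\E\big|D(\widetilde P_m,\widetilde Q_n)-D(P,Q)\big|.
\]
When $P=Q$ and both samples use the same augmentation, we write $e(n)=R(n,n)$ and $\tilde e(n)=\widetilde R(n,n)$. This is the setting of the experiments in \cite{source}.

Let $\CN(\CX,\delta)$ be the covering number, put $\Delta_j=2^{-j}\Delta$, and define
\[
r_k=\inf_{J\ge0}\Big\{\Delta_J+\frac1{\sqrt k}\sum_{j=0}^J\Delta_j\sqrt{\CN(\CX,\Delta_j)}\Big\}.
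\]
One always has $\Delta k^{-1/2}\le r_k\le2\Delta$. If $\CN(\CX,\delta)\lesssim\delta^{-d}$, then $r_k$ is $O(k^{-1/d})$ for $d>2$, $O(k^{-1/2}\log 2k)$ for $d=2$, and $O(k^{-1/2})$ for $d<2$. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

\section{Effective sample size under group invariance}\label{sec:results}

\subsection{An upper limit for all distributions}

\begin{theorem}[Arbitrary augmentations]\label{thm:ceiling}
Let $D$ be $W$ or $D_\alpha$. For all $P,Q$ on $\CX$, all $k$-fold augmentations of $P$ and of $Q$, and all $m,n\ge1$,
\[
R(km,kn)\le\widetilde R(m,n)+CLr_k\Big(\frac1{\sqrt m}+\frac{\Lambda}{\sqrt n}\Big),
\]
where $C$ is an absolute constant. In particular, this holds for the invariant estimator with $k=|\Sigma|$.
\end{theorem}

\textit{Sketch of the proof.} Fix the values of the test function on a net. The remaining class is closed under maxima and minima, so adding several points together raises the supremum by at least the sum of their separate effects. For Poisson sample sizes, blocks therefore give a larger expected supremum than single points. Returning to fixed sample sizes costs only the mesh of the net times $m^{-1/2}+\Lambda n^{-1/2}$. Chaining then releases the values on the net. This last step involves only the independent sample, which explains the factor $k^{-1/2}$ in $r_k$.

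\begin{remark}
In dimension $d>2$ and for $m=n$, the remainder is $O(k^{-1/d}n^{-1/2})$. This is smaller than the usual rate $(kn)^{-1/d}$ by the factor $n^{1/d-1/2}$, uniformly in $k$. The theorem is thus informative for arbitrarily large groups.
\end{remark}

\begin{example}[The remainder is sharp]\label{ex:sharp}
Let $\CX=\R^d/\mathbb Z^d$ and $\Sigma=(q^{-1}\mathbb Z/\mathbb Z)^d$ with $q\ge2$, so that $k=q^d$. Let $P=Q$ be uniform on one orbit. Then $\tilde e(n)=0$. At each atom, the difference of the two counts in samples of size $kn$ has mean absolute value of order $\sqrt n$. The atoms are at least $1/q$ apart, so $e(kn)\ge cLk^{-1/d}n^{-1/2}$ for $W$. For $d=1$, a multiple of $\cos2\pi x$ gives $e(kn)\ge cL(kn)^{-1/2}$. Hence the remainder has the optimal order in both $k$ and $n$ for $d\ne2$.
\end{example}

\subsection{The exact value of a finite symmetry}

\begin{theorem}[Free actions]\label{thm:exact}
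Let $P=Q$, and fix a separated $k$-fold augmentation of $P$.

1) For $W$ and every $\varepsilon>0$, there is $C_\varepsilon$ independent of $n$ such that
\[
|\tilde e(n)-e(kn)|\le\varepsilon\,e(kn)+C_\varepsilon n^{-1/2}.
\]
In particular, $\tilde e(n)\sim e(kn)$ whenever $\sqrt n\,e(n)\to\infty$.

2) For $D_\alpha$, we have $\tilde e(n)\sim e(kn)$ whenever $P$ has infinite support.
\end{theorem}

\textit{Sketch of the proof.} Up to a negligible error, both suprema can be taken over nearly constant test functions. Such functions can be glued by a partition of unity at almost no cost in the Lipschitz constant. On a small set, a Poisson sample of separated blocks has exactly the law of a Poisson sample of single points. A good test function for either sample can therefore be rebuilt, piece by piece, for the other.

Theorem~\ref{thm:exact} assumes neither a density nor a dimension. For densities we can also allow fixed points and unbounded support.

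\begin{theorem}[Euclidean space]\label{thm:euclid}
Let $P=Q$ have a density on $\R^d$, $d\ge2$, and a finite moment of some order greater than $2$. Fix a $k$-fold augmentation whose entries are almost surely distinct. Then, for $W$,
\[
\tilde e(n)\sim e(kn)\qquad\text{and}\qquad\lim_{n\to\infty}\frac{e(n)}{\tilde e(n)}=k^{1/d}.
\]
In particular, this holds with $k=|\Sigma|$ for every finite group of isometries of $\R^d$ that preserves $P$.
\end{theorem}

\begin{example}[The planar experiment]
Example~2 of \cite{source} uses a mixture of eight planar Gaussians and the rotation groups of orders $1$, $2$ and $4$. The ratios of successive errors were observed to lie slightly above $\sqrt2$. By Theorem~\ref{thm:euclid} they converge to $\sqrt2$, so the excess is a finite-sample effect.
\end{example}

\begin{example}[The circle]
Let $P=Q$ be uniform on $\R/\mathbb Z$, and let $\Sigma$ be the rotation group of order $k$. For $W$, scaling gives $\tilde e(n)=e(n)/k$, and $e(n)\sim cn^{-1/2}$. Thus $\tilde e(n)\sim e(k^2n)$, and the condition $\sqrt n\,e(n)\to\infty$ cannot be dropped. For $D_\alpha$, Theorem~\ref{thm:exact} shows that the same symmetry is worth only $k$ observations. Example~\ref{ex:sharp} shows that the assumption of infinite support is also needed.
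\end{example}

\begin{example}[Unequal distributions]\label{ex:unequal}
Let $v_1,v_2$ be an orthonormal basis of $\R^2$. Let $P$ and $Q$ be uniform on $\{\pm v_1\}\times[0,1]^d$ and $\{\pm v_2\}\times[0,1]^d$. The map $(v,z)\mapsto(-v,z)$ acts freely and preserves both. The distance between points of the two supports is $(2+|z-z'|^2)^{1/2}$, whatever the signs. Hence $W(\widetilde P_m,\widetilde Q_n)=W(P_m,Q_n)$ for every sample. When $P\ne Q$, even a free symmetry may bring no gain.
\end{example}

\subsection{Infinite groups}

An infinite group supplies any number of copies of each observation. The next result says for how long they are as good as new data.

\begin{theorem}[Infinite groups]\label{thm:infinite}
Let $\Sigma\subset O(d)$ be a closed subgroup whose largest orbits have dimension $d-d^*$, where $3\le d^*<d$. Let $P=Q$ be $\Sigma$-invariant, with a bounded density of compact support. Replace each observation $x$ by $\sigma_1x,\dots,\sigma_{k_n}x$, with independent Haar-distributed $\sigma_j$ drawn anew for each observation. Then, for $W$,
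\[
\frac{\tilde e(n)}{e(k_nn)}\longrightarrow
\begin{cases}
1&\text{if }k_n/n^{d/d^*-1}\to0,\\
\infty&\text{if }k_n/n^{d/d^*-1}\to\infty.
\end{cases}
\]
\end{theorem}

\textit{Sketch of the proof.} The lower limit is at least one because Theorem~\ref{thm:ceiling} is uniform in $k$. Below the threshold, a point rarely has another point of its block within the matching distance $(k_nn)^{-1/d}$, and larger scales contribute little. Above the threshold, the error is dominated by the gaps between the observed orbits, which augmentation cannot fill.

\section{Conclusion and future work}\label{sec:conclusion}

For the two Lipschitz divergences, a symmetry of order $k$ is worth at most $k$ observations, up to a parametric term. Beyond the parametric regime it is worth exactly $k$ when the action is free and the distributions are equal. These statements concern the plug-in estimators. They do not cover the maximum mean discrepancy, whose unit ball is in general not a lattice and whose gain can be a higher power of $k$ \cite{tj}.

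It remains to decide which pairs $P\ne Q$ attain the limit in Theorem~\ref{thm:ceiling}. Example~\ref{ex:unequal} suggests that the answer depends on the set of optimal couplings. It would also be interesting to find the limiting ratio in Theorem~\ref{thm:infinite} when $k_n$ is proportional to $n^{d/d^*-1}$.

\section{Proofs}\label{sec:proofs}

We write $\|\zeta\|$ for the total variation norm. If $M$ is Poisson with mean $m$ and independent of the blocks $A_i$, then
\begin{equation}\label{eq:depois}
\E\Big\|\frac1m\sum_{i\le M}A_i-\frac1m\sum_{i\le m}A_i\Big\|=\frac{\E|M-m|}{m}\le m^{-1/2}.
\end{equation}

\subsection{The upper limit}

Fix $J\ge0$. For $j\le J$ let $O_j$ be a minimal $\Delta_j$-cover of $\CX$. Put $O=O_J$, and $O_j=O$ for $j>J$. For $h\in\Gamma_0$, define
\[
\Gamma_h=\{\gamma\in\Gamma_0:\gamma=h\text{ on }O\},\qquad
G_h(\mu,\nu)=\max_{\gamma\in\Gamma_h}H(\gamma;\mu,\nu).
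\]
Then $D=\sup_hG_h$ on probability measures. Write $\theta=m^{-1/2}+\Lambda n^{-1/2}$.

\begin{lemma}\label{lem:cluster}
For every $h\in\Gamma_0$,
\[
\E G_h(P_{km},Q_{kn})\le\E G_h(\widetilde P_m,\widetilde Q_n)+4L\Delta_J\theta.
\]
\end{lemma}

\begin{proof}
Let $F(\mu,\nu)=G_h(\mu,\nu)-H(h;\mu,\nu)$. The subtracted term has mean $H(h;P,Q)$ under both sampling schemes, so it suffices to prove the inequality for $F$. Every $\gamma\in\Gamma_h$ satisfies $\|\gamma-h\|_\infty\le2L\Delta_J$. Therefore
\begin{equation}\label{eq:tv}
|F(\mu,\nu)-F(\mu',\nu')|\le2L\Delta_J\big(\|\mu-\mu'\|+\Lambda\|\nu-\nu'\|\big).
\end{equation}

We claim that, for positive measures $a$ and $b$,
\begin{equation}\label{eq:super}
F(\mu+a,\nu)+F(\mu+b,\nu)\le F(\mu+a+b,\nu)+F(\mu,\nu).
\end{equation}
The terms $H(h;\cdot,\cdot)$ cancel. Let $\gamma,\gamma'$ be maximizers for the two terms on the left. The functions $\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$ belong to $\Gamma_h$, and
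\[
H(\gamma\vee\gamma';\mu,\nu)+H(\gamma\wedge\gamma';\mu,\nu)=H(\gamma;\mu,\nu)+H(\gamma';\mu,\nu).
\]
Also $\int(\gamma\vee\gamma')\,d(a+b)\ge\int\gamma\,da+\int\gamma'\,db$. Testing $\mu+a+b$ with the maximum and $\mu$ with the minimum proves \eqref{eq:super}. The same inequality holds in the variable $\nu$: since $\varphi$ is nondecreasing, we test $\nu+a+b$ with the minimum and $\nu$ with the maximum.

Fix $\nu$ and omit it from the notation. For $s\in[0,1]$ let
\[
\mu_s=\frac1m\sum_{i\le M_s}A_i+\frac1{km}\sum_{i\le M'_s}\delta_{x_i}.
\]
Here $x_i\sim P$, the counts $M_s$ and $M'_s$ are Poisson with means $sm$ and $(1-s)km$, and all variables are independent. By \eqref{eq:tv}, the Poisson series for $\E F(\mu_s)$ can be differentiated term by term. With a fresh block $A=\frac1k\sum_j\delta_{Z_j}$, and using $\E A=P$, we obtain
\[
\frac{d}{ds}\E F(\mu_s)=m\,\E\Big[F\Big(\mu_s+\frac Am\Big)-F(\mu_s)-\sum_{j=1}^k\Big(F\Big(\mu_s+\frac{\delta_{Z_j}}{km}\Big)-F(\mu_s)\Big)\Big].
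\]
This is nonnegative by \eqref{eq:super} and induction on the number of summands. Thus replacing single points by blocks does not decrease $\E F$ when the sample sizes are Poisson. Apply this first to $\mu$ and then to $\nu$, each time conditioning on the other sample. By \eqref{eq:depois} and \eqref{eq:tv}, returning to fixed sample sizes costs at most $2L\Delta_J\theta$ on each side.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $Y_h=G_h(P_{km},Q_{kn})-\E G_h(P_{km},Q_{kn})$. Then
\[
\E\sup_{h\in\Gamma_0}Y_h\le\frac{CL\theta}{\sqrt k}\sum_{j=0}^J\Delta_j\sqrt{|O_j|}.
\]
\end{lemma}

\begin{proof}
Let $c=\|h-h'\|_O:=\max_O|h-h'|$. Given $\gamma\in\Gamma_h$ and $\gamma'\in\Gamma_{h'}$, take the pointwise medians
\[
\gamma_1=\mathrm{med}(\gamma'-c,\gamma,\gamma'+c),\qquad
\gamma_2=\mathrm{med}(\gamma-c,\gamma',\gamma+c).
\]
These functions are $L$-Lipschitz, lie between $\gamma$ and $\gamma'$, and have sum $\gamma+\gamma'$. Moreover $\gamma_1\in\Gamma_h$, $\gamma_2\in\Gamma_{h'}$ and $\|\gamma_2-\gamma\|_\infty\le c$. In particular, $G_h$ is continuous in $h$. By convexity of $\varphi$, for every pair $z=(\mu,\nu)$,
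\[
H(\gamma;z)+H(\gamma';z)\le H(\gamma_1;z)+H(\gamma_2;z).
\]

Let $z,z'$ be two values of $(P_{km},Q_{kn})$ that differ in one observation from $P$. Choose $\gamma$ optimal for $G_h(z')$ and $\gamma'$ optimal for $G_{h'}(z)$. The functional $H(\cdot;z')-H(\cdot;z)$ differs by at most $2c/(km)$ between $\gamma$ and $\gamma_2$. Hence
\[
G_h(z')+G_{h'}(z)\le G_h(z)+G_{h'}(z')+\frac{2c}{km}.
\]
The same holds with $z$ and $z'$ exchanged. For an observation from $Q$, the bound is $2\Lambda c/(kn)$. By McDiarmid's inequality, $Y_h-Y_{h'}$ is subgaussian with parameter $k^{-1/2}\theta\|h-h'\|_O$.

To cover $\Gamma_0$ in this seminorm, label $h$ at level $i$ by the integers $\lfloor h(x)/(L\Delta_i)\rfloor$, $x\in O_i$. Each label at level zero has at most three possible values. Given level $i-1$, each value $h(x)$ with $x\in O_i$ is confined to an interval of length $6L\Delta_i$, so its label has at most seven possible values. Functions with the same labels up to level $j$ differ by at most $3L\Delta_j$ on $O$. Dudley's entropy bound \cite[Theorem~8.1.3]{vershynin} now gives
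\[
\E\sup_hY_h\le\frac{CL\theta}{\sqrt k}\sum_{j\ge0}\Delta_j\Big(\sum_{i\le j}|O_i|\Big)^{1/2}
\le\frac{2CL\theta}{\sqrt k}\sum_{i\ge0}\Delta_i\sqrt{|O_i|}.
\]
The terms with $i>J$ add up to the term with $i=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Let $\widehat D=D(P_{km},Q_{kn})$. Combining the two lemmas and optimizing over $J$ gives
\[
\E\widehat D\le\E D(\widetilde P_m,\widetilde Q_n)+CLr_k\theta\le D(P,Q)+\widetilde R(m,n)+CLr_k\theta.
\]
Jensen's inequality gives $\E\widehat D\ge D(P,Q)$. Changing one observation changes $\widehat D$ by at most $L\Delta/(km)$ or $\Lambda L\Delta/(kn)$. By the Efron--Stein inequality, $\E|\widehat D-\E\widehat D|\le L\Delta k^{-1/2}\theta\le Lr_k\theta$. The triangle inequality completes the proof.
\end{proof}

\subsection{Free actions}

Let $\CU_\eta=\{u\in\Gamma:\|u\|_\infty\le\eta\}$. For a signed measure $\zeta$ and $\lambda\ge0$, put
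\[
K_{\eta,\lambda}(\zeta)=\sup_{u\in\CU_\eta}\Big\{\int u\,d\zeta-\frac\lambda2\int u^2\,dP\Big\},\qquad K_\eta=K_{\eta,0}.
\]
A Lipschitz function on a subset extends with the same Lipschitz constant and the same bound. We may therefore restrict to any compact set that carries the measures involved. In this subsection we take $\CX$ to be the support of $P$.

Given independent copies $A_i,A_i'$ of a random positive measure of mass at most one, and independent Poisson variables $M,M'$ of mean $n>0$, we call
\begin{equation}\label{eq:noise}
\zeta_n=\frac1n\Big(\sum_{i\le M}A_i-\sum_{i\le M'}A_i'\Big)
\end{equation}
the associated \emph{noise}. Its law is symmetric.

\begin{lemma}\label{lem:flat}
For $0<\eta\le\bar\eta$ we have $0\le\E K_{\bar\eta}(\zeta_n)-\E K_\eta(\zeta_n)\le Cn^{-1/2}$, where $C$ depends only on $\CX,L,\eta,\bar\eta$. Consequently, for $W$, every augmentation and every fixed $\eta>0$,
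\[
\tilde e(n)=\E K_\eta(\zeta_n)+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Cover $\CU_{\bar\eta}$ by finitely many subsets $\mathcal V_1,\dots,\mathcal V_s$ of uniform diameter at most $2\eta$. Let $F_i(\zeta)=\sup_{u\in\mathcal V_i}\int u\,d\zeta$. Adding one block changes $F_i$ by at most $\bar\eta/n$. The Poisson Poincar\'e inequality \cite[Theorem~18.7]{lp} gives $\mathrm{Var}\,F_i(\zeta_n)\le2\bar\eta^2/n$, so
\[
\E K_{\bar\eta}(\zeta_n)\le\max_i\E F_i(\zeta_n)+\bar\eta\sqrt{2s/n}.
\]
If $u,u'\in\mathcal V_i$, then $(u-u')/2\in\CU_\eta$. Hence $K_\eta(\zeta)\ge\frac12(F_i(\zeta)+F_i(-\zeta))$, and symmetry gives $\E K_\eta(\zeta_n)\ge\E F_i(\zeta_n)$. The last assertion follows from $W(\widetilde P_n,\widetilde Q_n)=K_{L\Delta}(\widetilde P_n-\widetilde Q_n)$ and \eqref{eq:depois}.
\end{proof}

\begin{lemma}\label{lem:quad}
For $D_\alpha$, every fixed augmentation and every fixed $\eta>0$,
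\[
\tilde e(n)^{1/2}=(1+o(1))\big(\E K_{\eta,1}(\zeta_n)\big)^{1/2}+O(n^{-1/2}).
\]
If $P$ has infinite support, then $n\,e(n)\to\infty$.
\end{lemma}

\begin{proof}
The functional $K=K_{\eta,1}$ is convex, even and nonnegative. Rescaling $u$ shows that
\begin{equation}\label{eq:scale}
K(s\zeta)\le s^2K(\zeta)\quad(s\ge1),\qquad
\lambda K_{\eta,\lambda}\le\lambda'K_{\eta,\lambda'}\quad(0<\lambda\le\lambda').
\end{equation}
By convexity, $K(\zeta+\zeta')\le K(\zeta)/a+K(\zeta')/(1-a)$ for $0<a<1$. Taking expectations and optimizing over $a$ shows that $(\E K(\cdot))^{1/2}$ satisfies the triangle inequality.

\textit{Step 1: quadratic approximation.} Put $\xi=\widetilde P_n-\widetilde Q_n$, $\xi'=\widetilde Q_n-P$ and $b_n=\E K(\xi)$. The function $\psi(t)=\varphi(\gamma_0+t)-\gamma_0-t$ is convex and nonnegative, and
\[
D_\alpha(\widetilde P_n,\widetilde Q_n)=\sup_{u\in\Gamma}\Big\{\int u\,d\xi-\int\psi(u)\,d\widetilde Q_n\Big\}.
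\]
Fix $\varepsilon\in(0,1/4)$. Choose $\eta'\le\eta$ so that $|\psi(t)-t^2/2|\le\varepsilon t^2/2$ and $|\psi'(t)|\le\varepsilon$ for $|t|\le\eta'$.

Since $P$ has full support, $\int u^2dP$ is bounded away from zero on the compact set $\{u\in\Gamma:\|u\|_\infty=\eta'\}$. Let $\omega_n=W(\widetilde P_n,P)+W(\widetilde Q_n,P)$. There is thus $\tau>0$ such that, when $\omega_n\le\tau$, the objectives defining $D_\alpha$ and $K_{\eta,1+2\varepsilon}(\xi)$ are both negative on that set. They are concave and vanish at zero, so both suprema may then be restricted to $\CU_{\eta'}$.

For $u\in\CU_{\eta'}$, the function $v=\psi(u)/\varepsilon$ belongs to $\CU_\eta$ and satisfies $|v|\le|u|$. Hence $|\int v\,d\xi'|\le K(\xi')+\frac12\int u^2dP$, and
\[
\Big|\int\psi(u)\,d\widetilde Q_n-\frac12\int u^2dP\Big|\le\varepsilon K(\xi')+\varepsilon\int u^2dP.
\]
Together with \eqref{eq:scale}, this gives, on the event $\omega_n\le\tau$,
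\[
\frac{K(\xi)}{1+2\varepsilon}-\varepsilon K(\xi')\le D_\alpha(\widetilde P_n,\widetilde Q_n)\le\frac{K(\xi)}{1-2\varepsilon}+\varepsilon K(\xi').
\]
By Jensen's inequality, $\E K(\xi')\le b_n$. The law of large numbers and compactness give $\E\omega_n\to0$, so $\PP(\omega_n>\tau)$ is exponentially small by McDiarmid's inequality. Both $D_\alpha$ and $K(\xi)$ lie in $[0,L\Delta]$. Since $\varepsilon$ was arbitrary,
\begin{equation}\label{eq:step1}
\tilde e(n)=(1+o(1))\,b_n+O(1/n).
\end{equation}

\textit{Step 2: Poisson sample sizes.} Define
\[
b(i,j)=\E K\Big(\frac1n\sum_{l\le i}(A_l-P)-\frac1n\sum_{l\le j}(A_l'-P)\Big),
\]
so that $b(n,n)=b_n$. By Jensen's inequality, $b$ is nondecreasing in each argument. For $1\le i\le j$, a sum of $j$ terms is $j/i$ times the average of its subsums of $i$ terms. Convexity and \eqref{eq:scale} therefore give $b(j,j)\le(j/i)^2b(i,i)$. It follows that
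\[
\Big(\frac{\min(M,M',n)}{n}\Big)^2b_n\le b(M,M')\le\Big(\frac{\max(M,M',n)}{n}\Big)^2b_n,
\]
and so $\E b(M,M')=(1+o(1))b_n$. The noise $\zeta_n$ differs from the centered sum by $(M-M')P/n$. Since $K(cP)\le c^2/2$, we have $\E K((M-M')P/n)\le1/n$. The triangle inequality and \eqref{eq:step1} prove the first assertion.

\textit{Step 3: infinite support.} Take $k=1$. For every $s$ there are Lipschitz functions $v_1,\dots,v_s$ that have mean zero and are orthonormal in $L^2(P)$. Put $a_i=\int v_i\,d\xi$. Then $\sqrt n\,a$ converges in law to $N(0,2I_s)$. With probability tending to one, $\sum_ia_iv_i\in\CU_\eta$, and then $K(\xi)\ge|a|^2/2$. Fatou's lemma gives $\liminf nb_n\ge s$. Now let $s\to\infty$ and use \eqref{eq:step1}.
\end{proof}

\begin{lemma}\label{lem:transfer}
For every $\delta>0$ there is $B=B(\CX,L,\delta)$ with the following property. Let $\zeta,\zeta'$ be random signed measures with integrable total variation. Suppose that their restrictions to each Borel set of diameter less than $\delta$ have the same law. Then, for all $\eta>0$ and $\lambda\ge0$,
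\[
\E K_{\eta,\lambda}(\zeta')\le(1+B\eta)\,\E K_{\eta,\lambda}(\zeta).
\]
\end{lemma}

\begin{proof}
Take a finite Lipschitz partition of unity $(\chi_a)$ whose supports $V_a$ have diameter less than $\delta$. Put $B=L^{-1}\sum_a\Lip(\chi_a)$. Let $u'$ be a measurable choice of maximizer for $\zeta'$, and define maps $T_a$ by
\[
T_a(\zeta'|_{V_a})=\E\big[u'\,\big|\,\zeta'|_{V_a}\big].
\]
They take values in the compact convex set $\CU_\eta$. Set $u=\sum_a\chi_aT_a(\zeta|_{V_a})$. Equality of the local laws, applied to each summand, and Jensen's inequality give
\[
\E\int u\,d\zeta=\sum_a\E\int\chi_au'\,d\zeta'=\E\int u'\,d\zeta',\qquad
\E\int u^2dP\le\E\int (u')^2dP.
\]
Thus the expected objective at $u$ is at least $\E K_{\eta,\lambda}(\zeta')$. Furthermore, $\|u\|_\infty\le\eta$ and $\Lip(u)\le L(1+B\eta)$, so $u/(1+B\eta)\in\CU_\eta$. The objective is concave and vanishes at zero. Its value at $u/(1+B\eta)$ is therefore at least $(1+B\eta)^{-1}$ times its value at $u$.
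\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\delta$ be the separation, and let $V$ have diameter less than $\delta$. A block has at most one point in $V$. The points in $V$ from each sum in \eqref{eq:noise} therefore form a Poisson process of intensity $knP|_V$, and each has weight $1/(kn)$. The same is true of the noise of $kn$ ordinary observations. By Lemma~\ref{lem:transfer}, the values of $\E K_{\eta,\lambda}$ for these two noises are within a factor $1+B\eta$ of each other.

For $W$, take $\lambda=0$ and $B\eta\le\varepsilon$, and apply Lemma~\ref{lem:flat} to both noises. For $D_\alpha$, take $\lambda=1$ and apply Lemma~\ref{lem:quad} to both. The additive terms are negligible because $n\,e(n)\to\infty$. Hence all limit points of $\tilde e(n)/e(kn)$ lie between $(1+B\eta)^{-1}$ and $1+B\eta$. Let $\eta\to0$.
\end{proof}

\subsection{Euclidean space}

From now on $D=W$ and, by homogeneity, $L=1$. We identify densities with measures. For a finite measure $\mu$ on $\R^d$, let $\xi_\mu$ be the difference of two independent Poisson processes of intensity $\mu$. Put
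\[
\Phi_\eta(\mu)=\E K_\eta(\xi_\mu),\qquad g(t)=\Phi_1(t\mathbf 1_{[0,1]^d}),\qquad
\kappa(t)=\begin{cases}\sqrt{t\log(\mathrm e+t)},&d=2,\\ t^{1-1/d},&d\ge3.\end{cases}
\]
The function $\kappa$ is increasing and concave, and $\kappa(at)\le\sqrt a\,\kappa(t)$ for $0\le a\le1$.

We use the following matching estimates \cite[Theorem~3 and Section~7]{bl}. For every distribution on $[0,1]^d$ one has $n\,e(n)\le C_d\kappa(n)$. For the uniform distribution one also has $n\,e(n)\ge c_d\kappa(n)$. With Lemma~\ref{lem:flat} they give $g(t)\asymp\kappa(t)\gg\sqrt t$ as $t\to\infty$. If $\mu$ is carried by a cube of side $\ell$, then
\begin{equation}\label{eq:cube}
\Phi_\eta(\mu)\le C_d(\ell+\eta)\,\kappa(\|\mu\|).
\end{equation}
Indeed, let $M,M'$ be the two point counts. Matching $\min(M,M')$ points from each process costs at most $C_d\ell\,\kappa(\|\mu\|)$ in expectation, by concavity. The other points cost at most $\eta\,\E|M-M'|\le2\eta\,\kappa(\|\mu\|)$.

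Finally, $\Phi_\eta$ is subadditive in $\mu$, and it is nondecreasing in $\mu$ by Jensen's inequality. Hence
\begin{equation}\label{eq:cont}
|\Phi_\eta(\mu)-\Phi_\eta(\mu')|\le\Phi_\eta(|\mu-\mu'|).
\end{equation}

\begin{lemma}\label{lem:iid}
For every $\eta>0$ and every nonnegative $q\in L^1(\R^d)$ of compact support,
\[
\lim_{t\to\infty}\frac{\Phi_\eta(tq)}{g(t)}=\int q^{1-1/d}.
\]
In particular, $g(at)/g(t)\to a^{1-1/d}$ for every $a>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, changing $\eta$ changes $\Phi_\eta(tq)$ by $O(\sqrt t)$. The functional $\Phi_\eta$ is exactly additive over measures whose supports are at least $2\eta$ apart, because test functions on such supports can be chosen independently. Let $q=\sum_ic_i\mathbf 1_{V_i}$, where the $V_i$ are finitely many disjoint closed cubes with sides $\ell_i$. These two facts and dilation give
\begin{equation}\label{eq:step}
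\Phi_\eta(tq)=\sum_i\ell_i\,g(tc_i\ell_i^d)+O(\sqrt t).
\end{equation}
By \eqref{eq:cube} and \eqref{eq:cont}, a change of $q$ of $L^1$ norm $\varepsilon\le1$ within a fixed cube changes $\Phi_\eta(tq)$ by $O(\sqrt\varepsilon\,g(t))$. Shrinking the cubes slightly, we see that \eqref{eq:step} also holds, with error $o(g(t))$, for cubes with disjoint interiors.

Dividing the unit cube into $j^d$ equal cubes now gives $g(t)\sim j^{d-1}g(t/j^d)$. Thus $g(at)/g(t)\to a^{1-1/d}$ when $a^{1/d}$ is rational, and hence for all $a>0$ by monotonicity. With \eqref{eq:step}, this proves the lemma for step functions. The general case follows by approximation in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $p$ be the density of $P$. The integral $I=\int p^{1-1/d}$ is positive, and it is finite by H\"older's inequality and the moment assumption. Let $K_*(\zeta)$ be the supremum of $\int u\,d\zeta$ over $1$-Lipschitz functions with $|u(x)|\le1+|x|$. This is a seminorm, and $W(\widetilde P_n,\widetilde Q_n)=K_*(\widetilde P_n-\widetilde Q_n)$. Since $P$ has a first moment, the coupling in \eqref{eq:depois} gives $\tilde e(n)=\E K_*(\zeta_n)+O(n^{-1/2})$.

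Call a block \emph{good} if its points have norm at most $1/\delta$ and mutual distances at least $\delta$. Split $\zeta_n=\zeta^{\rm good}+\zeta^{\rm bad}$ accordingly. Let $p_\delta$ be the density of $\E[A\mathbf 1_{\rm good}]$. The entries of a block are almost surely distinct, so $p_\delta\uparrow p$ as $\delta\downarrow0$.

On the ball of radius $1/\delta$ we have $K_1\le K_*\le K_{1+1/\delta}$. On sets of diameter less than $\delta$, the noise $\zeta^{\rm good}$ has the same law as $\xi_{knp_\delta}/(kn)$. Apply Lemmas~\ref{lem:flat} and \ref{lem:transfer} on this ball, with $\lambda=0$, and then Lemma~\ref{lem:iid}. Letting $\eta\to0$ gives
\[
\lim_{n\to\infty}\frac{kn}{g(kn)}\,\E K_*(\zeta^{\rm good})=\int p_\delta^{1-1/d}.
\]

Separating the $k$ entries of the bad blocks writes $kn\,\zeta^{\rm bad}$ as a sum of $k$ dependent noises $\xi_{\mu_j}$, each with $\mu_j\le kn(p-p_\delta)$. Let $\Omega_0$ be the unit ball, and let $\Omega_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. Applying \eqref{eq:cube} on each $\Omega_l$ gives
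\[
\frac{kn}{g(kn)}\,\E K_*(\zeta^{\rm bad})\le C_dk\sum_{l\ge0}2^l\Big(\int_{\Omega_l}(p-p_\delta)\Big)^{1/2}.
\]
The moment assumption implies $\sum_l2^lP(\Omega_l)^{1/2}<\infty$. By dominated convergence, the right side tends to zero with $\delta$.

We conclude that $\tilde e(n)\sim I\,g(kn)/(kn)$. The case $k=1$ reads
\begin{equation}\label{eq:plain}
e(n)\sim I\,g(n)/n.
\end{equation}
Both assertions now follow, since $g(kn)/g(n)\to k^{1-1/d}$. For a finite group of isometries, the entries are almost surely distinct because the fixed set of a nontrivial isometry has Lebesgue measure zero.
\end{proof}

\subsection{Infinite groups}\label{sec:pf4}

In this subsection, constants may depend on $\Sigma$ and $P$, but not on $n$ or $k=k_n$. We write $\mu_\Sigma$ for the Haar probability measure.

\begin{lemma}\label{lem:close}
For $k\ge2$ and all $r>0$, we have $\PP(|Z_1-Z_2|\le r)\le Cr^{d-d^*}$.
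\end{lemma}

\begin{proof}
We may assume $r\le1$. Let $x_0$ lie on an orbit of maximal dimension. The normal space to this orbit at $x_0$ is a linear subspace of dimension $d^*$. It meets every orbit, at any point where $\langle\cdot,x_0\rangle$ is largest on that orbit. Hence the support of $P$ can be partitioned into at most $Cr^{-d^*}$ invariant Borel sets, in each of which any two orbits are within distance $r$.

Let $T$ be one of these sets. For $x,y\in T$,
\[
\mu_\Sigma\{\sigma:|\sigma x-x|\le r\}\le\mu_\Sigma\{\sigma:|\sigma y-x|\le2r\}.
\]
Integrate over $y\in T$. Since $P|_T$ is invariant and has a bounded density,
\[
P(T)\,\mu_\Sigma\{\sigma:|\sigma x-x|\le r\}\le P\{y:|y-x|\le2r\}\le Cr^d.
\]
The pair $(Z_1,Z_2)$ has the law of $(x,\sigma x)$ under $P\otimes\mu_\Sigma$. Each $T$ therefore contributes at most $Cr^d$ to the probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
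Put $t=kn$, and let $p$ and $I$ be as above. For the uniform law on $[0,1]^d$, $d\ge3$, the sequence $n^{1/d}e(n)$ converges to a constant $\beta>0$ \cite[Theorem~2 and Proposition~10]{bb}. By Lemma~\ref{lem:flat} and \eqref{eq:plain},
\begin{equation}\label{eq:beta}
g(t)\sim\beta t^{1-1/d},\qquad e(t)\sim\beta I\,t^{-1/d}.
\end{equation}
Theorem~\ref{thm:ceiling} gives $e(t)\le\tilde e(n)+Ck^{-1/d}n^{-1/2}$. Hence $\liminf\tilde e(n)/e(t)\ge1$ for every sequence $k_n$.

\textit{Below the threshold.} Suppose that $t=o(n^{d/d^*})$. After a dilation, the support of $P$ lies in a half-open cube of side one. Let $\mathcal D_r$ be its partition into cubes of dyadic side $r$. Fix $s\ge1$, choose a dyadic $\ell\in[st^{-1/d},2st^{-1/d})$, and put $\eta=\ell\sqrt d$. Our assumption gives $n\ell^{d^*}\to\infty$ and $n^{-1/2}=o(t^{-1/d})$.

Telescope a Lipschitz function along the centers of the dyadic cubes. With \eqref{eq:depois}, this yields
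\begin{equation}\label{eq:dyadic}
\tilde e(n)\le\sum_{V\in\mathcal D_\ell}\E K_\eta(\zeta_n|_V)+C\sum_{\ell\le r\le1}r\sum_{V\in\mathcal D_r}\E|\zeta_n(V)|+Cn^{-1/2},
\end{equation}
where $r$ runs over dyadic values. By Lemma~\ref{lem:close},
\[
\sum_{V\in\mathcal D_r}\E\,\zeta_n(V)^2=\frac2n\sum_{V\in\mathcal D_r}\E A(V)^2\le\frac Ct\big(1+kr^{d-d^*}\big).
\]
Apply the Cauchy--Schwarz inequality and sum the geometric series, using $d^*\ge3$. The middle term of \eqref{eq:dyadic} is then at most
\[
C\ell^{1-d/2}t^{-1/2}+C\ell\,(n\ell^{d^*})^{-1/2}\le\big(Cs^{1-d/2}+o(1)\big)t^{-1/d}.
\]

For the first term, delete every point that shares its cube in $\mathcal D_\ell$ with another point of its block. By Lemma~\ref{lem:close}, the expected deleted mass is at most
\[
Ck\ell^{d-d^*}=C\,\frac{t\ell^d}{n\ell^{d^*}}=o(1).
\]
The deletion therefore costs $o(t^{-1/d})$. In a given cube $V$, each block now has at most one point. The remaining noise there is thus $\xi_\mu/t$ for some $\mu\le tp\mathbf 1_V$. By monotonicity, the first term of \eqref{eq:dyadic} is at most $t^{-1}\sum_V\Phi_\eta(tp\mathbf 1_V)+o(t^{-1/d})$.

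Let $\bar p_\ell$ be the function equal to the average of $p$ on each cube of $\mathcal D_\ell$. By \eqref{eq:cube}, \eqref{eq:cont} and H\"older's inequality, replacing $p$ by $\bar p_\ell$ costs at most
\[
Ct^{-1/d}\|p-\bar p_\ell\|_{L^1}^{1-1/d}=o(t^{-1/d}).
\]
Given $\varepsilon>0$, Lemma~\ref{lem:flat} and \eqref{eq:beta} show that $\Phi_{\sqrt d}(a\mathbf 1_{[0,1]^d})\le(\beta+\varepsilon)a^{1-1/d}+C_\varepsilon$ for all $a\ge0$. Dilating each cube gives
\[
\frac1t\sum_{V\in\mathcal D_\ell}\Phi_\eta(t\bar p_\ell\mathbf 1_V)\le(\beta+\varepsilon)\,t^{-1/d}\int\bar p_\ell^{\,1-1/d}+\frac{C_\varepsilon\ell^{1-d}}{t}.
\]
Collecting the estimates, we obtain
\[
\limsup_{n\to\infty}t^{1/d}\tilde e(n)\le(\beta+\varepsilon)I+C_\varepsilon s^{1-d}+Cs^{1-d/2}.
\]
Let $s\to\infty$ and then $\varepsilon\to0$. By \eqref{eq:beta}, $\limsup\tilde e(n)/e(t)\le1$.

\textit{Above the threshold.} Let $x_i$ and $y_j$ be the original observations. The invariant test function $\dist(\cdot,\bigcup_j\Sigma y_j)$ shows that
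\[
\tilde e(n)\ge\E\min_j\dist(y_j,\Sigma x_1).
\]
Each orbit $\Sigma x$ is a compact submanifold of codimension at least $d^*$, and $p$ is bounded. Hence there is a finite measurable $C(x)\ge1$ such that $P\{y:\dist(y,\Sigma x)\le r\}\le C(x)r^{d^*}$ for $r\le1$. By a union bound, conditionally on $x_1$ the minimum exceeds $(2C(x_1)n)^{-1/d^*}$ with probability at least $1/2$. Integrating over $x_1$ gives $\tilde e(n)\ge cn^{-1/d^*}$ with $c>0$. If $t/n^{d/d^*}\to\infty$, then \eqref{eq:beta} implies $\tilde e(n)/e(t)\to\infty$.
\end{proof}

\end{document}
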